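# THRESHOLD STRATEGIES FOR THE DISCOUNTED TWO-ARMED BANDIT WITH A TWO-STATE HIDDEN MARKOV CHAIN

Claude

*Autonomous unpublished manuscript*

Suppose the outcomes and gains of two experiments depend on an unobserved state which takes two values and moves as a Markov chain. The outcome distributions and expected gains are arbitrary, the transition matrix may depend on the experiment, and the expected discounted gain over an infinite horizon is to be maximized. If both transition matrices have nonnegative determinant, it is shown that a strategy with a single threshold in the posterior probability is optimal, and that the problem is indexable in Whittle's sense. This holds for every discount factor below one. With a negative determinant both conclusions can fail, even for a Bernoulli arm played against a known arm.

*Key words and phrases.* Two-armed bandit problem, two-point prior distribution, hidden Markov chain, threshold strategy, restless bandit, Whittle index, ladder epoch.

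## 1. Introduction

Suppose one of two experiments is performed at each trial, and there are two possible states of nature. For Bernoulli experiments, a fixed state and a finite horizon, Kelley [6] extended the work of Feldman [4] by proving that the optimal choice is determined by a threshold in the posterior probability. Keener [5] treated general experiments over an infinite horizon and expressed the threshold through ladder variables. Kelley's argument rests on the fact that two observations give the same posterior distribution in either order. This is false once the state can change between trials. The present paper shows that, in the discounted problem, the threshold nevertheless survives whenever the changes of state are nonnegatively correlated.

The model is a partially observed Markov decision process with two states and two actions. General monotonicity theorems for such processes require the two actions to be comparable in their observations or transitions [1, 7, 11]. The case in which one experiment gives no information is the single-arm problem for Whittle's restless bandits [15]. There, Liu and Zhao [10] obtained thresholds and indexability when the other experiment reveals the state and the transitions do not depend on the action. With noisy binary observations, the results of Meshram, Manjunath and Gopalan [13] and of Liu, Weber and Zhang [9] are approximate or restrict the parameters. Mate et al. [12] allowed transitions depending on the action, with perfect observation, and conjectured that two thresholds are never needed. Recently Li [8] proved Ross's threshold conjecture for the related problem of searching two sites for a moving target, where each action has only one outcome after which the search continues.

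Theorem 3.1 gives a threshold and an index for two arbitrary experiments, both of which may be informative. Its only structural assumption is that the transition matrices have nonnegative determinant. Theorem 4.1 shows that this assumption cannot be dropped.

The plan of fixing a threshold and solving for the subsidy that makes it optimal is used in [3] and [14]. The verification here is different. It compares the second derivative of the value function with its image under one trial, by an integral inequality in the spirit of the $L^1$ contraction principle of [2].

## 2. The two-armed bandit with a moving state

The state is 0 or 1, and $\xi$ is the current probability that it is 1. A trial of experiment $\mathscr E_i$, $i=1,2$, has expected gain $r_i(\xi)$, an affine function of $\xi$. It produces an observation, in an arbitrary measurable space, whose distribution depends on $i$ and on the state. The state then moves according to a stochastic matrix $P_i$. The observations are the only source of information; a gain that is seen counts as part of the observation. Put
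$$\delta_i=\det P_i=P_i(1,1)-P_i(0,1).$$
Kelley's experiments have Bernoulli observations and $P_1=P_2=I$.

Gains are discounted by $\beta\in(0,1)$, and a subsidy $m\in\mathbb R$ is paid for every trial of $\mathscr E_2$. Given observation densities $f_0,f_1$ and a stochastic matrix $(p_{jk})$ with determinant $\delta$, write $f_\xi=(1-\xi)f_0+\xi f_1$ and define
$$OU(\xi)=\int f_\xi\,U(\xi f_1/f_\xi),\qquad MU(\xi)=U(p_{01}+\delta\xi).\tag{2.1}$$
Let $A_i=OM$, formed with the densities and matrix of $\mathscr E_i$. If the state moves before it is observed, take $A_i=MO$ instead; Section 3 applies to either order. The optimal expected gain is the unique bounded solution of
$$V_m=\max\{r_1+\beta A_1V_m,\ r_2+m+\beta A_2V_m\}.\tag{2.2}$$
Let $D_m(\xi)$ be the first expression in braces minus the second. This is the relative advantage of $\mathscr E_1$, and its sign determines the optimal choice.

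The operator $O$ fixes affine functions, so $A_i$ acts on them as the matrix $P_i$. In particular $I-\beta A_i$ is invertible on affine functions. Let $h$ be the affine solution of $h=r_2+\beta A_2h$, and put $U_m=V_m-h-m/(1-\beta)$. Then
$$U_m=\max\{g-m+\beta A_1U_m,\ \beta A_2U_m\},\qquad g=r_1+\beta A_1h-h,\tag{2.3}$$
with the same difference $D_m$. The slope of $g$ is $(1-\beta\delta_1)\kappa$, where
$$\kappa=\frac{r_1(1)-r_1(0)}{1-\beta\delta_1}-\frac{r_2(1)-r_2(0)}{1-\beta\delta_2}.\tag{2.4}$$

Until Section 4 it is assumed that $\delta_1,\delta_2\ge0$. Let $\mathscr C$ be the class of convex Lipschitz functions on $[0,1]$. For $U\in\mathscr C$, the function $OU$ is convex, is at least $U$, and equals $U$ at 0 and 1. Hence
$$\text{if the slopes of }U\text{ lie in }[L,L'],\text{ those of }A_iU\text{ lie in }[\delta_iL,\delta_iL'].\tag{2.5}$$
Value iteration now shows that $U_m\in\mathscr C$ and that $D_m(\xi)$ is jointly continuous in $m$ and $\xi$.

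It is convenient to pass to the odds $z=\xi/(1-\xi)$. Each $U\in\mathscr C$ has a unique representation
$$(1+z)\,U\!\left(\frac z{1+z}\right)=\text{(an affine function of }z)+\int(z-k)^+\,\nu(dk),\tag{2.6}$$
where $\nu$ belongs to the class $\mathscr M$ of nonnegative measures on $(0,\infty)$ with
$$\|\nu\|=\int(1+k)\,\nu(dk)<\infty.$$
Call $\nu$ the *curvature* of $U$. Every $\nu\in\mathscr M$ is the curvature of some $U\in\mathscr C$. The operators $O$, $M$ and $A_i$ induce linear maps on curvatures, denoted by the same letters.

In the coordinates (2.6), $O$ sends $(z-k)^+$ to $\int(f_1z-kf_0)^+$. Thus, with $\ell=f_1/f_0$, every Borel set $J$ satisfies
$$O\nu(J)=\int_{\{f_0f_1>0\}}f_1\,\nu(\ell J).\tag{2.7}$$
Similarly $M$ sends $(z-k)^+$ to $\big((p_{11}-kp_{10})z-(kp_{00}-p_{01})\big)^+$. If $\delta=0$, then $M\nu=0$. If $\delta>0$, put
$$\tau(z)=\frac{p_{01}+p_{11}z}{p_{00}+p_{10}z},\qquad \gamma(z)=\frac{\delta}{p_{00}+p_{10}z}=p_{11}-p_{10}\tau(z).$$
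Then
$$M\nu(J)=\int_{\tau(J)}\gamma(\tau^{-1}(k))\,\nu(dk).\tag{2.8}$$
Here $\tau$ is strictly increasing, $\tau(z)/z$ and $\gamma(z)$ are nonincreasing, $\gamma\le1$, and
$$\frac{\gamma(z)}{1+z}=\frac{\tau'(z)}{1+\tau(z)}.\tag{2.9}$$
These formulas also show that
$$A_i\text{ does not increase }\ \nu(0,\infty),\quad \int k\,\nu(dk),\quad\text{or}\quad\max_k\nu\{k\}.\tag{2.10}$$

## 3. The form of the optimal strategies

**THEOREM 3.1.** *Suppose $\delta_1\ge0$, $\delta_2\ge0$ and $0<\beta<1$. There is a continuous function $\Lambda$ on $[0,1]$ such that*
$$\operatorname{sign}D_m(\xi)=\operatorname{sign}\big(\Lambda(\xi)-m\big)\qquad\text{for all }\xi\in[0,1],\ m\in\mathbb R.\tag{3.1}$$
*The function $\Lambda$ is strictly increasing if $\kappa>0$, strictly decreasing if $\kappa<0$, and constant if $\kappa=0$. Consequently:*

(i) *For every $m$, a strategy with at most one threshold in $\xi$ is optimal. If $\kappa\ne0$, the optimal choice is unique except at no more than one value of $\xi$.*

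(ii) *The set of $\xi$ at which $\mathscr E_2$ is optimal increases with $m$, from the empty set to $[0,1]$. That is, the problem is indexable, with Whittle index $\Lambda$.*

The proof uses four lemmas. The first says that a trial cannot make curvature more concentrated.

**LEMMA 3.1.** *Let $\sigma$ be a random variable with values in $(1,\infty)$, and let $t\ge0$. For $\nu\in\mathscr M$ define*
$$N_\nu(z)=E\,\nu[z,\sigma z),\qquad \Psi(\nu)=\int_0^\infty\big(N_\nu(z)-t\big)^+\frac{dz}{1+z}.$$
*Then $\Psi(\nu)<\infty$, and for $i=1,2$,*
$$\sup N_{A_i\nu}\le\sup N_\nu,\qquad \Psi(A_i\nu)\le\Psi(\nu).$$

PROOF. By Fubini's theorem, $\Psi(\nu)\le\int\log(1+k)\,\nu(dk)<\infty$. It suffices to prove the inequalities for $O$ and $M$ separately.

By (2.7), $N_{O\nu}(z)=\int f_1N_\nu(\ell z)$, the integral being over $\{f_0f_1>0\}$. The weight $f_1$ has total mass at most one, which gives the first inequality. Convexity and the substitution $x=\ell z$ give
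$$\Psi(O\nu)\le\int_0^\infty\big(N_\nu(x)-t\big)^+\left(\int_{\{f_0f_1>0\}}\frac{f_0f_1}{f_1+xf_0}\right)dx.$$
Since $(f_0+xf_1)(f_1+xf_0)\ge(1+x)^2f_0f_1$, the inner integral is at most $1/(1+x)$. This proves the second inequality for $O$.

For $M$ we may assume $\delta>0$. Since $\tau(\sigma z)\le\sigma\tau(z)$ and $\gamma$ is nonincreasing, (2.8) gives
$$N_{M\nu}(z)\le\gamma(z)\,N_\nu(\tau(z)).$$
As $\gamma\le1$, the first inequality follows, and
$$\big(N_{M\nu}(z)-t\big)^+\le\gamma(z)\big(N_\nu(\tau(z))-t\big)^+.$$
Integrate against $dz/(1+z)$ and use (2.9). □

It is essential in Lemma 3.1 that every interval lies to the right of $z$, whereas a trial may move the odds in either direction. The next lemma replaces a single trial of $\mathscr E_2$ by a run of trials ending at a ladder epoch.

**LEMMA 3.2.** *Let $0<\theta<\infty$, and suppose $\nu\in\mathscr M$ satisfies $\nu\le\beta A_2\nu$ on $(0,\theta)$. There is a random, continuous, strictly increasing map $\Phi$ of $(0,\infty)$ into itself, with $\Phi(z)/z$ nonincreasing and $\Phi(\theta)>\theta$, such that*
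$$\nu(J)\le\beta\,E\,\nu(\Phi(J))\qquad\text{for every interval }J\subset(0,\theta).\tag{3.2}$$
*Moreover, if $0<y\le\theta$ and $N_\nu$ is formed with $\sigma=\Phi(y)/y$, then $\sigma>1$ and*
$$N_\nu\le N_\nu(y)\ \text{ on }(0,y],\qquad N_\nu\ge N_\nu(y)\ \text{ on }[y,\theta].\tag{3.3}$$

PROOF. If $\nu(0,\theta)=0$, then (3.2) holds with $\Phi(z)=2z$. Suppose $\nu(0,\theta)>0$, which forces $\delta_2>0$.

Let $f_0,f_1,\ell,\tau$ be those of $\mathscr E_2$. Draw $X_1,X_2,\dots$ independently with density $f_1$, and kill the sequence at the first $j$ with $f_0(X_j)=0$. Before that time put $\varphi_j(z)=\tau(\ell(X_j)z)$, or $\ell(X_j)\tau(z)$ if $A_2=MO$. By (2.7) and (2.8),
$$A_2\nu(J)\le E\,\nu(\varphi_1(J)),$$
where a killed sequence contributes zero. Each composition $\Phi_j=\varphi_j\circ\dots\circ\varphi_1$ is continuous and strictly increasing, with $\Phi_j(z)/z$ nonincreasing.

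Let $S$ be the first $j$ before killing with $\Phi_j(\theta)>\theta$, and let $S=\infty$ if there is none. Until time $S$ the images $\Phi_j(J)$ remain in $(0,\theta)$. The hypothesis may therefore be iterated, giving
$$\nu(J)\le E\big[\beta^S\nu(\Phi_S(J));\,S\le j\big]+\beta^j\nu(0,\infty).$$
Let $j\to\infty$. It follows that $P(S<\infty)>0$, and that (3.2) holds when $\Phi$ has the conditional distribution of $\Phi_S$ given $S<\infty$.

In either case $\Phi(z)>z$ for $z\le\theta$. Put $n(z)=E\,\nu[z,\Phi(z))$. For $z<z'\le\theta$, (3.2) gives
$$n(z')-n(z)=E\,\nu[\Phi(z),\Phi(z'))-\nu[z,z')\ge0.$$
If $z\le y$, then $\sigma z\le\Phi(z)$, so $N_\nu(z)\le n(z)\le n(y)=N_\nu(y)$. If $y\le z\le\theta$, all these inequalities are reversed. □

**LEMMA 3.3.** *Suppose $\nu\in\mathscr M$ satisfies $\nu\le\beta A_2\nu$ on $(0,\theta)$ and $\nu\le\beta A_1\nu$ on $(\theta,\infty)$. Then*
$$\|\nu\|\le\frac{1+\theta}{(1-\beta)^3}\,\nu\{\theta\}.$$

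PROOF. Apply Lemma 3.2 with $y=\theta$, and put $B=N_\nu(\theta)$. On $(0,\theta]$ we have $N_\nu\le B$. On $(\theta,\infty)$, Lemma 3.1 gives $N_\nu\le\beta\sup N_\nu$. Hence $\sup N_\nu=B$, and $N_\nu\le\beta B$ on $(\theta,\infty)$. Letting $z\downarrow\theta$ and using Fatou's lemma,
$$B-\nu\{\theta\}=E\,\nu(\theta,\sigma\theta)\le\beta B.$$
Thus $B\le\nu\{\theta\}/(1-\beta)$.

Next, (3.2) with $J=(0,\theta)$ gives $\nu(0,\theta)\le\beta\big(\nu(0,\theta)+B\big)$. Therefore
$$\nu(0,\theta]\le\Big(1+\frac\beta{(1-\beta)^2}\Big)\nu\{\theta\}\le\frac{\nu\{\theta\}}{(1-\beta)^2}.$$
Finally, (2.10) and the hypothesis on $(\theta,\infty)$ give $\|\nu\|\le(1+\theta)\,\nu(0,\theta]+\beta\|\nu\|$. □

The last lemma is the main step. A convex function that satisfies the equations of a threshold strategy automatically satisfies the optimality inequalities.

**LEMMA 3.4.** *Let $0<\alpha<1$, let $l_1,l_2$ be affine, and let $U\in\mathscr C$ be a function that is not affine. Suppose*
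$$U=l_2+\beta A_2U\ \text{ on }[0,\alpha],\qquad U=l_1+\beta A_1U\ \text{ on }[\alpha,1].$$
*Then $U>l_1+\beta A_1U$ on $[0,\alpha)$, and $U>l_2+\beta A_2U$ on $(\alpha,1]$.*

PROOF. Interchanging the names of the states and of the experiments preserves the hypotheses, including the signs of the determinants. So only the first assertion needs proof.

Let $\theta=\alpha/(1-\alpha)$, let $\nu\neq0$ be the curvature of $U$, and put $\nu'=\beta A_1\nu$. Then $\nu=\beta A_2\nu$ on $(0,\theta)$ and $\nu=\nu'$ on $(\theta,\infty)$. Let $\Delta(z)$ be $1+z$ times the value of $U-l_1-\beta A_1U$ at $\xi=z/(1+z)$. Since $\Delta$ vanishes on $[\theta,\infty)$,
$$\Delta(z)=\int(k-z)^+\,(\nu-\nu')(dk).\tag{3.4}$$

By (2.10), $\Delta(0)\ge(1-\beta)\int k\,\nu(dk)>0$. By Lemma 3.3, $\nu\{\theta\}>0$. Every other atom of $\nu$ is at most $\beta$ times the largest atom, so the largest is at $\theta$. Hence $\nu'\{\theta\}\le\beta\nu\{\theta\}$, and (3.4) shows that $\Delta>0$ immediately to the left of $\theta$.

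If the assertion is false, there is consequently a point $y\in(0,\theta)$ with
$$\Delta(y)=0,\qquad \Delta>0\ \text{ on }(y,\theta).\tag{3.5}$$
Take $\sigma=\Phi(y)/y$ from Lemma 3.2, and define $\Psi$ with $t=N_\nu(y)$. On $(\theta,\infty)$ we have $N_\nu=N_{\nu'}$. By (3.3), the function $(N_\nu-t)^+$ is zero on $(0,y]$ and equals $N_\nu-t$ on $[y,\theta]$. Lemma 3.1 therefore gives
$$0\le\Psi(\nu)-\Psi(\nu')\le\int_y^\infty\big(N_\nu(z)-N_{\nu'}(z)\big)\frac{dz}{1+z}.\tag{3.6}$$

For each fixed value of $\sigma$, we have $(\nu-\nu')[z,\sigma z)=\Delta'(\sigma z)-\Delta'(z)$ for almost every $z$. Integration by parts yields
$$\int_y^\infty\frac{\Delta'(\sigma z)-\Delta'(z)}{1+z}\,dz
=\frac{\Delta(y)}{1+y}-\frac{\Delta(\sigma y)}{\sigma(1+y)}
+\int_{\sigma y}^\infty\frac{\Delta(z)\,dz}{(\sigma+z)^2}
-\int_y^\infty\frac{\Delta(z)\,dz}{(1+z)^2}.$$
Since $\sigma>1$, (3.5) makes this strictly negative. Taking expectations contradicts (3.6). □

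PROOF OF THEOREM 3.1. If $\kappa=0$, then $g$ is constant, $U_m=(g-m)^+/(1-\beta)$, and $D_m=g-m$. If $\kappa<0$, interchange the names of the states. So suppose $\kappa>0$. After a change of scale of the gains and a change of origin of $m$, equation (2.3) reads
$$U_m=\max\{\xi-m+\beta A_1U_m,\ \beta A_2U_m\}.\tag{3.7}$$

*Step 1. Every $\alpha\in(0,1)$ is the threshold for some subsidy.* Let $\theta=\alpha/(1-\alpha)$ and let $\varepsilon_\theta$ be the unit mass at $\theta$. Define $K\nu$ to equal $\beta A_2\nu$ on $(0,\theta)$ and $\beta A_1\nu$ on $(\theta,\infty)$, with no mass at $\theta$. The partial sums of
$$\nu_\theta=\sum_{j\ge0}K^j\varepsilon_\theta$$
satisfy the hypotheses of Lemma 3.3 and have mass one at $\theta$. Hence $\nu_\theta\in\mathscr M$ and $\nu_\theta=\varepsilon_\theta+K\nu_\theta$.

Choose $U^\alpha\in\mathscr C$ with curvature $\nu_\theta$. Then $U^\alpha-\beta A_2U^\alpha$ is affine on $[0,\alpha]$. Since $I-\beta A_2$ is invertible on affine functions, there is exactly one such choice for which this difference is zero there. With that choice,
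$$U^\alpha=\beta A_2U^\alpha\ \text{ on }[0,\alpha],\qquad U^\alpha=l+\beta A_1U^\alpha\ \text{ on }[\alpha,1]\tag{3.8}$$
for some affine function $l$.

Let $L<L'$ be the slopes of $U^\alpha$ at 0 and 1. By (2.5), the first equation in (3.8) gives $L\ge\beta\delta_2L$, so $L\ge0$. The second shows that the slope of $l$ is at least $(1-\beta\delta_1)L'>0$. Write
$$l(\xi)=C\,(\xi-\Lambda(\alpha)),\qquad C>0,$$
which defines $\Lambda(\alpha)$. By Lemma 3.4, $U^\alpha/C$ solves (3.7) with $m=\Lambda(\alpha)$, and
$$\operatorname{sign}D_{\Lambda(\alpha)}(\xi)=\operatorname{sign}(\xi-\alpha),\qquad 0\le\xi\le1.\tag{3.9}$$
In particular, $\Lambda$ is one-to-one on $(0,1)$.

*Step 2. Extreme subsidies.* Experiment $\mathscr E_2$ is optimal everywhere if and only if $U_m=0$, that is, if and only if $m\ge1$. In that case $D_m=\xi-m$.

Let $H$ be the affine solution of $H=\xi+\beta A_1H$, and put $d=H-\beta A_2H$. This affine function has slope $(1-\beta\delta_2)/(1-\beta\delta_1)>0$. Experiment $\mathscr E_1$ is optimal everywhere if and only if $U_m=H-m/(1-\beta)$, that is, if and only if $m\le d(0)$. In that case $D_m=d-m$.

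Define $\Lambda(0)=d(0)$ and $\Lambda(1)=1$. By (3.9),
$$\Lambda(0)<\Lambda(\alpha)<\Lambda(1)\qquad\text{for }0<\alpha<1.\tag{3.10}$$

*Step 3. Continuity.* Let $\alpha_n\in(0,1)$, with $\alpha_n\to\alpha$ and $\Lambda(\alpha_n)\to m$. Since $\Lambda$ is bounded, it suffices to show that $m=\Lambda(\alpha)$. By (3.9) and continuity, $D_m\le0$ on $[0,\alpha)$ and $D_m\ge0$ on $(\alpha,1]$. If $\alpha$ is 0 or 1, the conclusion follows from Step 2.

Otherwise the curvature $\nu$ of $U_m$ satisfies $\nu=w\varepsilon_\theta+K\nu$, where $w=\nu\{\theta\}$. Iteration gives $\nu\ge w\nu_\theta$. The difference $\nu-w\nu_\theta$ satisfies the hypotheses of Lemma 3.3 and has no mass at $\theta$, so it is zero. Thus $U_m-wU^\alpha$ is affine. It is annihilated by $I-\beta A_2$ on $[0,\alpha]$, so it too is zero. Comparing the equations on $[\alpha,1]$ gives $\xi-m=w\,l(\xi)$, whence $m=\Lambda(\alpha)$.

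Thus $\Lambda$ is continuous and one-to-one, and by (3.10) it is strictly increasing. For $\Lambda(0)<m<\Lambda(1)$, statement (3.1) is (3.9) with $\alpha=\Lambda^{-1}(m)$. For the remaining $m$ it follows from Step 2. □

Taking $\mathscr E_2$ to be uninformative gives the following consequence for restless bandits.

**COROLLARY 3.1.** *Suppose an arm is a two-state hidden Markov chain which is observed, through an arbitrary noisy channel, only when played. If its active and passive transition matrices have nonnegative determinant, then for every $\beta\in(0,1)$ the arm is indexable, and a threshold strategy is optimal for every subsidy.*

For the collapsing bandits of [12], the observation is perfect and $r_1=r_2=\xi$. Then $\kappa$ has the sign of $\delta_1-\delta_2$. So, when both determinants are nonnegative, two thresholds are never needed. The arm is played below the threshold if $\delta_1<\delta_2$, and above it if $\delta_1>\delta_2$.

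## 4. Negatively correlated states

When a played arm reveals its state and $P_1=P_2$, indexability holds for either sign of the determinant [10]. It will now be shown that noise destroys this. Let $\mathscr E_1$ be Bernoulli, with success probability $a$ in state 0 and $c$ in state 1. Let $\mathscr E_2$ be a known arm with success probability $m$. Thus $r_1=a+(c-a)\xi$ and $r_2=0$. Suppose first that the state changes at every trial.

For small $\epsilon>0$ and a real number $\mu$, put
$$a=\tfrac25-\tfrac{12}5\epsilon,\qquad c=\tfrac25+\tfrac{12}5\epsilon,\qquad m=\tfrac25+\tfrac{24}5\epsilon^2\mu,\qquad \xi=\tfrac12+\epsilon x.\tag{4.1}$$
In units of $24\epsilon^2/5$, the immediate advantage of $\mathscr E_1$ is $x-\mu$. By Bayes' formula, an observation changes $x$ by an amount bounded uniformly in $x$ and small $\epsilon$. As $\epsilon\to0$, the two possible changes and their probabilities converge, uniformly for bounded $x$, to those of a variable $Y$ with
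$$P(Y=-2)=\tfrac35,\qquad P(Y=3)=\tfrac25.$$
Note that $EY=0$ and $EY^2=EY^3=6$. The limiting problem has value $G\ge0$, the unique solution with at most linear growth of
$$G(x)=\max\{F(x),\ \beta G(-x)\},\qquad F(x)=x-\mu+\beta EG(-x-Y).\tag{4.2}$$

For fixed $\beta$ and $\mu$, the rescaled $n$-trial values converge locally uniformly, by induction on $n$. The later trials contribute at most $\sum_{j\ge n}\beta^j(|x|+|\mu|+Cj)$, with $C$ independent of $\epsilon$. Therefore
$$\frac5{24\epsilon^2}D_m\big(\tfrac12+\epsilon x\big)\longrightarrow F(x)-\beta G(-x).\tag{4.3}$$
It remains to examine (4.2) on the integers.

For small $\eta>0$ and $\lambda\in\{\frac12,1\}$, choose
$$\beta=\big(Ee^{-\eta Y}\big)^{-1/2},\qquad \mu=\frac{\lambda}{1-e^{-\eta\lambda}},\qquad \psi(x)=\frac{x-\mu+\mu e^{-\eta x}}{1-\beta^2}.$$
The discount factor is less than one and does not depend on $\lambda$, while $\mu$ increases with $\lambda$. The function $\psi$ is strictly convex, vanishes at 0 and $\lambda$, and satisfies
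$$\psi(x)=x-\mu+\beta^2E\psi(x+Y).\tag{4.4}$$
As $\eta\to0$,
$$1-\beta^2\sim3\eta^2,\qquad \eta\mu\to1,\qquad 6\eta\,\psi(x)\to x^2-\lambda x.\tag{4.5}$$

**LEMMA 4.1.** *For all sufficiently small $\eta$, and all integers $x\ge0$,*
$$\psi(x)-\psi(1)\le G(x)\le\psi(x),\qquad G(-x)\le\beta\psi(x).$$

PROOF. For integers $x\ge0$ put $\bar G(x)=\psi(x)$ and $\bar G(-x)=\beta\psi(x)$. Define $\bar F$ from $\bar G$ as in (4.2). Since $\bar G\ge0$, we have $\bar G(x)\ge\beta\bar G(-x)$ at every integer. The upper bounds will follow once $\bar F\le\bar G$ is shown.

For $x\ge2$, equality holds by (4.4). For $x\in\{-2,-1,0,1\}$, (4.5) gives
$$6\eta\big(\bar F(x)-\bar G(x)\big)\to-\lambda\big(E|x+Y|-|x|\big)<0,$$
because $x+Y$ takes both signs. For $x\ge3$, direct substitution gives
$$\bar F(-x)-\bar G(-x)=-x-\mu+\mu e^{-\eta x}R,\qquad R=\frac{Ee^{\eta Y}-1}{\beta\,(Ee^{-\eta Y}-1)}=1+\tfrac23\eta+O(\eta^2).$$
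This is at most $-3+\mu(R-1)$, which tends to $-7/3$. The upper bounds are proved.

By (4.2), $G(x)\ge x-\mu+\beta^2EG(x+Y)$. Hence $e=\psi-G$ satisfies $e(x)\le\beta^2Ee(x+Y)$ for $x\ge2$. Also $e\le\psi(1)$ on $\{0,1\}$, and $e$ has at most linear growth. Iterating until the random walk enters $\{0,1\}$ gives $e\le\psi(1)$. □

First take $\lambda=1$. Then $\psi(1)=0$, so for every $x\ge2$ we have $G(x)=\psi(x)>\beta^2\psi(x)\ge\beta G(-x)$. Thus
$$F(x)>\beta G(-x)\qquad\text{for all }x\ge2,\text{ when }\lambda=1.\tag{4.6}$$

Now take $\lambda=\frac12$. By Lemma 4.1, there is a sequence $\eta\to0$ along which $6\eta G(x)$ converges at every integer. Write the limit as $x^2-v(x)$. Since $G(x)\ge\beta G(-x)$, the function $v$ is even. Lemma 4.1 and $G\ge0$ give
$$v(0)=0,\qquad \tfrac12x\le v(x)\le\tfrac12x+\tfrac12\quad(x\ge0).\tag{4.7}$$
By (4.5), $6\eta F(x)\to x^2-Ev(x+Y)$. Two applications of (4.2) show that $G(x)=\max\{0,F(x),\beta F(-x)\}$. Therefore
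$$v(x)=\min\{x^2,\ Ev(x+Y),\ Ev(x-Y)\}.\tag{4.8}$$
At $x=1$ the last two terms are at least $11/10$ and $13/10$, so $v(1)=1$.

Suppose that $v(x)=Ev(x+Y)$ for every $x\ge2$. The random walk with steps $Y$ has mean zero, so from $x\ge2$ it enters $\{0,1\}$ almost surely. Let $\pi(x)$ be the probability that it enters at 1. Since $v(x)-x/2$ is bounded, optional stopping gives $v(x)=\big(x+\pi(x)\big)/2$. Now $\pi(3)\ge3/5$, while the path $5,3,6,4,2,0$ shows that $\pi(5)<1$. Hence
$$v(3)\ge\tfrac95>\tfrac35v(5)=Ev(3-Y),$$
contrary to (4.8).

So there is an integer $x_0\ge2$ with $v(x_0)<Ev(x_0+Y)$. By (4.7), also $v(x_0)<x_0^2$. The last term in (4.8) is therefore strictly the smallest at $x_0$. For sufficiently small $\eta$ in the sequence, it follows that $\beta F(-x_0)>\max\{0,F(x_0)\}$, and so
$$F(x_0)<\beta G(-x_0),\qquad F(-x_0)>\beta G(x_0),\qquad\text{when }\lambda=\tfrac12.\tag{4.9}$$

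Fix an $\eta$ for which both (4.6) and (4.9) hold. Let $m<m'$ correspond in (4.1) to $\lambda=\frac12$ and $\lambda=1$. By (4.3), the three strict preferences at $\pm x_0$ hold in the Bernoulli problem when $\epsilon$ is small. When the state is known an observation has no value, so $D_m(0)=a-m<0$ and $D_m(1)=c-m>0$.

Finally, $D_m$ is continuous in the transition probabilities, being a uniform limit of its finite-horizon versions. All these strict inequalities therefore persist when the probability of a change of state is slightly less than one. With $\xi_1=\frac12-\epsilon x_0$ and $\xi_2=\frac12+\epsilon x_0$, this establishes the second theorem.

**THEOREM 4.1.** *There is a discounted bandit consisting of a Bernoulli arm and a known arm, in which the state changes with the same probability $q\in(\frac12,1)$ after either experiment, with the following property. For some success probabilities $m<m'$ of the known arm, and some $0<\xi_1<\xi_2<1$,*
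$$D_m(0)<0,\qquad D_m(\xi_1)>0,\qquad D_m(\xi_2)<0,\qquad D_m(1)>0,\qquad D_{m'}(\xi_2)>0.$$
*Thus no strategy with a single threshold is optimal for all priors at $m$, and the bandit is not indexable.*

Theorem 3.1 concerns the discounted problem with an infinite horizon. The proof of Lemma 3.4 uses the fact that the same value function occurs before and after a trial, and no claim is made here for a finite horizon with a moving state.

## REFERENCES

[1] ALBRIGHT, S. C. (1979). Structural results for partially observable Markov decision processes. *Operations Res.* **27** 1041–1053.

[2] CRANDALL, M. G. and TARTAR, L. (1980). Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* **78** 385–390.

[3] DANCE, C. R. and SILANDER, T. (2019). Optimal policies for observing time series and related restless bandit problems. *J. Mach. Learn. Res.* **20** (35) 1–93.

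[4] FELDMAN, D. (1962). Contributions to the "two-armed bandit" problem. *Ann. Math. Statist.* **33** 847–856.

[5] KEENER, R. (1985). Further contributions to the "two-armed bandit" problem. *Ann. Statist.* **13** 418–422.

[6] KELLEY, T. A. (1974). A note on the Bernoulli two-armed bandit problem. *Ann. Statist.* **2** 1056–1062.

[7] KRISHNAMURTHY, V. (2016). *Partially Observed Markov Decision Processes.* Cambridge Univ. Press.

[8] LI, Y. (2026). A proof of Ross's conjecture for two-site moving-target search. arXiv:2608.09368.

[9] LIU, K., WEBER, R. and ZHANG, C. (2024). Low-complexity algorithm for restless bandits with imperfect observations. *Math. Methods Oper. Res.* **100** 467–508.

[10] LIU, K. and ZHAO, Q. (2010). Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access. *IEEE Trans. Inform. Theory* **56** 5547–5567.

[11] LOVEJOY, W. S. (1987). Some monotonicity results for partially observed Markov decision processes. *Operations Res.* **35** 736–743.

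[12] MATE, A., KILLIAN, J. A., XU, H., PERRAULT, A. and TAMBE, M. (2020). Collapsing bandits and their application to public health interventions. *Adv. Neural Inform. Process. Systems* **33**.

[13] MESHRAM, R., MANJUNATH, D. and GOPALAN, A. (2018). On the Whittle index for restless multiarmed hidden Markov bandits. *IEEE Trans. Automat. Control* **63** 3046–3053.

[14] NIÑO-MORA, J. (2020). A verification theorem for threshold-indexability of real-state discounted restless bandits. *Math. Oper. Res.* **45** 465–496.

[15] WHITTLE, P. (1988). Restless bandits: activity allocation in a changing world. *J. Appl. Probab.* **25A** 287–298.
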